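\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\divs}{\operatorname{div}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\fst}{\operatorname{first}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Attach}{\textnormal{\textsc{Attach}}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{One update rule for fully dynamic clustering and diversity maximization in doubling metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Pellizzoni, Pietracaprina and Pucci. For a pointset of aspect ratio $\Delta$ in a metric of doubling dimension $D$, a deterministic linear-size data structure supports insertions and deletions in $2^{O(D)}\log\Delta$ worst-case time. On request, it yields approximate solutions to $k$-center, $k$-center with outliers and diversity maximization. It also handles matroid center, at the price of a factor of the rank in space and deletion time. In our proof both updates apply one rule: a point without a parent is attached to the nearest point whose ball contains it. The rule is correct in any order of application, so no induction over levels and no special cases for the root are needed. Queries read the top of a heap-ordered binary tree with one node per point. The only algorithms used without proof are off-line approximation algorithms. As a by-product, diversity maximization no longer needs the solution size to be known in advance.
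\end{abstract}

\section{Introduction}
The \emph{$k$-center} problem asks for $k$ points of a metric dataset such that every other point is close to one of them. In two common variants, $z$ \emph{outliers} may be ignored, or the centers must be independent in a \emph{matroid}. \emph{Diversity maximization} asks instead for $k$ points that are far from one another.

In the \emph{fully dynamic} setting, the dataset undergoes arbitrary insertions and deletions, and a solution may be requested at any time. Pellizzoni, Pietracaprina and Pucci~\cite{PPP} showed that, when the metric has low \emph{doubling dimension}, one small data structure serves all of these problems, with the accuracy chosen at query time. The purpose of this paper is to prove their result more simply.

\subsection{Related work}
Off-line, $k$-center has a 2-approximation~\cite{Gon,HS}, and its two variants have combinatorial 3-approximations~\cite{CKMN,CLLW}. For dynamic $k$-center in doubling metrics, Goranci et al.~\cite{GHLSS} obtain ratio $2+\epsilon$ from several shifted navigating nets~\cite{KL}, built for a fixed $\epsilon$. Gan and Golin~\cite{GG} have update time $2^{O(D)}\log\Delta\log\log\Delta$ and query time quadratic in $k$. Biabani et al.~\cite{BHMS} speed up the queries with outliers. These works do not address matroids or diversity.

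The proof in~\cite{PPP} uses the cover tree of~\cite{BKL}, which is analyzed with a copy of each point on many levels and stored with chains of copies contracted. Insertion and deletion are separate procedures, which split and merge these chains. Deletion promotes nodes level by level and ends with four cases for the root. Level-by-level promotion is also how Gao et al.~\cite{GGN} maintain their hierarchy of nets; see~\cite{BCF} for a recent account.

Cover trees with one node per point appear in~\cite{IS,EK}. The invariants we use are those of the \emph{compressed cover tree} of Elkin and Kurlin~\cite{EK}, who build it by insertions for nearest neighbor search. Reading a binary metric tree in heap order is an idea from the work on greedy trees~\cite{CSS}.

\subsection{Our contributions}
We prove the following statement, which gathers Theorems 1--6 and Lemma~3 of~\cite{PPP}. Here $n$ and $\Delta$ are the size and aspect ratio of the current pointset, and $\rho$ is its rank in a given matroid ($\rho=0$ if there is none).

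\begin{theorem}\label{thm:main}
There is a deterministic data structure of size $O((1+\rho)n)$, oblivious to $D$ and $\Delta$, with worst-case insertion time $O(16^D\log\Delta)$ and deletion time $O((1+\rho)16^D\log\Delta)$. Given $k$, $z$ and $\epsilon\in(0,1]$ at query time, it returns any of the following, where $E=(64/\epsilon)^D$.
\begin{enumerate}
\item An $(\epsilon,k)$-coreset of size at most $kE$, in time $O(kE+\log\Delta)$.
\item A $(2+4\epsilon)$-approximation for $k$-center, in time $O((k/\epsilon)(512/\epsilon)^D\log\Delta)$.
\item A $(3+O(\epsilon))$-approximation for $k$-center with $z$ outliers, in time $O((k+z)^2E^2\epsilon^{-1}\log\Delta)$.
\item A $(3+7\epsilon)$-approximation for matroid center, in time $\mathrm{poly}(\rho,E)+O(\log\Delta)$.
\item A $(1+2\epsilon)\alpha$-approximation for any diversity measure in Table~\ref{tab:div}, in time $t_A(m)+O(m+\log\Delta)$. Here $A$ is any off-line $\alpha$-approximation algorithm, $t_A$ is its running time, $m=kE$ for remote-edge and remote-cycle, and $m=k^2E$ otherwise.
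\end{enumerate}
\end{theorem}

The space and query bounds match or improve those of~\cite{PPP}, and the update bounds are the $2^{O(D)}\log\Delta$ bounds announced there. One explicit constant differs. Theorems 1 and 2 of~\cite{PPP} state the update times $O(12^D\log\Delta)$ and $O((16^D+12^D\rho)\log\Delta)$, and we do not obtain the base 12. Both occurrences of $12^D$ come from one miscounted packing bound, whose correct value is $16^D$. The appendix gives an instance with $\Delta=8$ on which the insertion procedure of~\cite{PPP} takes $\Omega(16^D)$ time. With this correction, the update bounds coincide with ours.

The underlying hierarchy is still a cover tree. The proof is simpler in three respects.
\begin{enumerate}
\item The invariants are preserved under both updates by a single short lemma (Lemma~\ref{lem:attach}). Its key observation is that reattaching a point never shrinks its ball, so one repair cannot undo another.
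\item One binary tree with $n$ nodes is used for searching, storing summaries and extracting coresets. No node is ever split or merged, and an update is confined to a top portion of this tree, defined by one inequality.
\item The $k$-center query is a threshold scan, which removes the generalized cover trees of~\cite{PPP} and the analysis imported from~\cite{GHLSS}. The coreset analyses that~\cite{PPP} cites for the other problems are replaced by short direct arguments, and diversity needs no auxiliary matroid.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:tree} defines the tree, Section~\ref{sec:update} maintains it, and Section~\ref{sec:query} answers the queries. Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}
Let $S$ be a set of $n$ distinct points of a metric space $(U,\dist)$. Its aspect ratio is $\Delta=\dmax/\dmin$, where $\dmax$ and $\dmin$ are its largest and smallest pairwise distances. In time bounds, $\log\Delta$ is taken to be at least 1. A \emph{power of two} is a number $2^i$ with $i\in\mathbb{Z}$. As in~\cite{PPP}, distances, rounded logarithms and matroid independence tests take constant time.

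\subsection{(Robust) $k$-center problem}
Write $r_C(S)=\max_{x\in S}\dist(x,C)$. The $k$-center problem minimizes $r_C(S)$ over the sets $C\subseteq S$ of at most $k$ points, and $r_k^*$ denotes its optimum. A set $Q\subseteq S$ is an \emph{$(\epsilon,k)$-coreset} if $r_Q(S)\le\epsilon r_k^*$. With $z$ outliers, the $z$ points farthest from $C$ are left out of the maximum, and the optimum is $r^*_{k,z}$. Making the outliers centers shows that $r^*_{k+z}\le r^*_{k,z}$. We assume $k+z<n$, since otherwise the problem is trivial. We use the following off-line algorithm.

\begin{fact}[Charikar et al.~\cite{CKMN}]\label{fact:ckmn}
Given $m\ge k$ points with positive integer weights and a radius $r$, repeat $k$ times: choose a point whose $r$-ball has the largest unmarked weight, and mark its $3r$-ball. The marked weight is at least the weight of any union of $k$ $r$-balls centered at the given points.
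\end{fact}

A weight stands for that many coincident copies of a point. The algorithm takes $O(m^2)$ time if the unmarked weight of each $r$-ball is updated whenever a point is marked.

\subsection{Matroid center problem}
Let $M$ be a matroid on $U$. A \emph{basis} of a finite set $X$ is a maximal independent subset of $X$, and its size is the rank of $X$. The set $\spn(X)$ consists of the points whose addition to $X$ does not raise the rank. We use three elementary properties:
\begin{itemize}
\item a basis of $X$ spans $X$;
\item $X\subseteq\spn(Y)$ implies $\spn(X)\subseteq\spn(Y)$;
\item for $C$ independent and $y\notin C$, the set $C+y$ is independent if and only if $y\notin\spn(C)$.
\end{itemize}

Matroid center minimizes $r_C(S)$ over the independent sets $C\subseteq S$. In such a query we may assume that the rank $\rho$ of $S$ satisfies $1\le\rho<n$. The optimum $r^*_M$ is at least $r^*_\rho$. Chen et al.~\cite{CLLW} give an off-line 3-approximation in polynomial time.

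\subsection{Diversity maximization}
For $2\le k<n$, the goal is to choose distinct $x_1,\dots,x_k\in S$ that maximize
\begin{equation}\label{eq:div}
\divs(x_1,\dots,x_k)=\min_{G\in\mathcal{G}}\ \sum_{ij\in G}\dist(x_i,x_j),
\end{equation}
where $\mathcal G$ is one of the families of graphs on $\{1,\dots,k\}$ in Table~\ref{tab:div}. The optimum is $\divs^*(S)$. Within each family, all graphs have the same number of edges. Formula~\eqref{eq:div} also makes sense for tuples with repeated points.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}c}
\toprule
Problem & Family $\mathcal G$ & Off-line ratio $\alpha$\\
\midrule
remote-edge & single edges & 2\\
remote-clique & the complete graph & 2\\
remote-star & spanning stars & 2\\
remote-bipartition & copies of $K_{\lfloor k/2\rfloor,\lceil k/2\rceil}$ & 3\\
remote-tree & spanning trees & 4\\
remote-cycle & Hamiltonian cycles & 3\\
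\bottomrule
\end{tabular}
\medskip
\caption{The six diversity measures, with the polynomial-time ratios listed in~\cite{CPPU,PPP}.}
\label{tab:div}
\end{table}

\subsection{Doubling dimension}
The doubling dimension of $U$ is the least $D$ such that each ball lies in the union of at most $2^D$ balls of half its radius.

\begin{fact}\label{fact:pack}
For an integer $i\ge0$, a ball of radius $2^ir$ contains at most $2^{(i+1)D}$ points that are pairwise more than $r$ apart.
\end{fact}

Indeed, the ball lies in the union of $2^{(i+1)D}$ balls of radius $r/2$, and each of these contains at most one of the points.

\section{Augmented compressed cover trees}\label{sec:tree}
Every $x\in S$ has a \emph{scale} $\sigma(x)$, which is a power of two or $\infty$. We say that $x$ \emph{covers} a point $y\neq x$ if $\dist(x,y)\le\sigma(x)$. We maintain two invariants.
\begin{description}
\item[(I1)] No two points of $S$ cover each other. That is, $\dist(x,y)>\min\{\sigma(x),\sigma(y)\}$ for $x\ne y$.
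\item[(I2)] Every $x$ of finite scale has a \emph{parent} $\pi(x)\in S$ with
\[
\dist(x,\pi(x))\le 2\sigma(x)\le\sigma(\pi(x)).
\]
\end{description}
By (I1), at most one scale is infinite. By (I2), scales increase strictly from child to parent. So the parent pointers form a tree, whose root is the point of infinite scale.

\begin{lemma}\label{lem:basic}
\textnormal{(a)} The finite scales lie in $[\dmin/2,\dmax)$, so they take $O(\log\Delta)$ values.
\textnormal{(b)} If $t$ is a power of two, every point is within $2t$ of its first ancestor (possibly itself) of scale at least $t$.
\end{lemma}
\begin{proof}
The invariants give $\sigma(x)<\dist(x,\pi(x))\le2\sigma(x)$, which proves (a). In (b), the points preceding that ancestor have distinct scales, all at most $t/2$. The path therefore has length at most $t+t/2+\dots\le2t$. \qed
\end{proof}

\subsection{Augmenting the basic structure}
Each point keeps its children in a doubly linked list, sorted by non-increasing scale. Let $\fst(x)$ be the first child of $x$, and $\nxt(x)$ the sibling after $x$. These two pointers define the usual left-child right-sibling binary tree $H$ on $S$. It is \emph{heap-ordered}: scales never increase going down $H$. The words parent and child always refer to $\pi$.

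The subtree $H_x$ of $H$ rooted at $x$ consists of $x$, its later siblings, and all of their descendants. With a missing pointer contributing the empty set, it is the disjoint union
\[
H_x=\{x\}\cup H_{\fst(x)}\cup H_{\nxt(x)}.
\]
We store at $x$ a \emph{summary}, consisting of $|H_x|$ and a basis of $H_x$. It can be computed in $O(1+\rho)$ time from the summaries of $\fst(x)$ and $\nxt(x)$. Indeed, their two bases together with $x$ span $H_x$, so a greedy pass over them gives a basis. Bases are kept as linked lists that may share their tails, so that copying a basis or prepending a point takes constant time. The whole structure has size $O((1+\rho)n)$.

For $p\in U$, call $x\in S$ \emph{near $p$} if $x$ is the root or
\begin{equation}\label{eq:near}
\dist(p,\pi(x))\le4\sigma(x).
\end{equation}
An update at $p$ will modify only such points.

\begin{lemma}\label{lem:near}
For every $p\in U$:
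\begin{enumerate}
\item[\textnormal{(a)}] every $x\in S$ with $\dist(p,x)\le2\sigma(x)$ is near $p$;
\item[\textnormal{(b)}] the $H$-ancestors of a point near $p$ are near $p$;
\item[\textnormal{(c)}] the points near $p$ can be listed in $O(16^D\log\Delta)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (I2) and the triangle inequality. For (b), let $x$ satisfy~\eqref{eq:near}. Its earlier siblings satisfy~\eqref{eq:near} because their scales are no smaller. Its parent is near $p$ by (a), since $4\sigma(x)\le2\sigma(\pi(x))$.

For (c), the near points of finite scale $s$ are within $6s\le 8s$ of $p$ and more than $s$ apart. By Fact~\ref{fact:pack} there are at most $16^D$ of them, for each of $O(\log\Delta)$ scales. By (b), they are all found by a traversal of $H$ that turns back at each point not near~$p$. \qed
\end{proof}

\section{Dynamic maintenance of the augmented tree}\label{sec:update}
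Both updates use the following rule.
\begin{quote}
$\Attach(x)$: let $\pi(x)$ be a nearest point among those that cover $x$, and let $\sigma(x)$ be the largest power of two strictly below $\dist(x,\pi(x))$. If no point covers $x$, then $x$ gets no parent and $\sigma(x)=\infty$.
\end{quote}
To \emph{insert} $p$, give it the provisional scale 0, which respects (I1), and attach it. To \emph{delete} $p$, remove it and attach each of its children, in any order.

\begin{lemma}\label{lem:attach}
If \textnormal{(I1)} holds, then $\Attach(x)$ preserves \textnormal{(I1)}, establishes \textnormal{(I2)} for $x$, and does not decrease $\sigma(x)$. Consequently, insertions and deletions preserve both invariants.
\end{lemma}
\begin{proof}
If no point covers $x$, the three claims are immediate. Otherwise, let $d$ be the distance from $x$ to its new parent. Every point covering $x$ is at distance at least $d>\sigma(x)$, so $x$ does not cover it, and (I1) holds. We have $d\le2\sigma(x)$ and $\sigma(x)<d\le\sigma(\pi(x))$, which give (I2) because finite scales are powers of two. Before the call, $x$ did not cover its new parent, by (I1). So its old scale was below $d$, and hence at most its new scale.

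As no scale decreases, a call never breaks (I2) for another point. The only points that lack (I2) at the start of an update are the ones it attaches. \qed
\end{proof}

It remains to carry out the rule quickly, keeping the lists sorted and the summaries correct.

\subsection{Insertion}
List the points near $p$. By Lemma~\ref{lem:near}(a) they include every point covering $p$, so one pass over them performs $\Attach(p)$. If $p$ gets a parent, put $p$ in that parent's list, scanning from the front for its place. Give $p$ a copy of the summary of $\nxt(p)$, or the empty summary if there is none. Finally, at $p$ and at each of its $H$-ancestors, increase the size by one and add $p$ to the basis if the result is independent.

\begin{theorem}\label{thm:insert}
This procedure yields the augmented tree of $S+p$ in $O(16^D\log\Delta)$ time.
\end{theorem}
\begin{proof}
The invariants hold by Lemma~\ref{lem:attach}. We have $H_p=H_{\nxt(p)}+p$. Any other set $H_x$ gains $p$ if $x$ is an $H$-ancestor of $p$, and is unchanged otherwise. So the summaries are correct. In the new tree $p$ is near itself, so its $H$-ancestors, which include the siblings scanned, are among the points listed at the start. Lemma~\ref{lem:near}(c) bounds the time. \qed
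\end{proof}

\subsection{Deletion}
Assume $S\ne\{p\}$, and let $N$ be the set of points near $p$ before the deletion. It contains $p$ and all children of $p$. Let $T$ be eight times the largest finite scale, which is that of the root's first child. By Lemma~\ref{lem:basic}, $\dmax\le T<8\dmax$. The children of $p$ share their searches through the lists
\[
L_t=\{y\in S-p:\ \sigma(y)\ge t,\ \dist(p,y)\le2t\},
\]
where $t\le T$ is a power of two and $\sigma$ denotes the current scales. (These are the cover sets of~\cite{BKL,PPP}.) They are empty for $t<\dmin/2$, so only $O(\log\Delta)$ of them matter. At all times $|L_t|\le4^D$, by (I1) and Fact~\ref{fact:pack}. Also $L_t\subseteq N$, by Lemma~\ref{lem:near}(a) and because only children of $p$ change scale.

\begin{enumerate}
\item Compute $N$ and the lists $L_t$. Unlink the points of $N$ from the children lists, of which they form prefixes.
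\item For each child $x$ of $p$, of scale $s$ say, scan $L_{2s},L_{4s},\dots,L_T$ until some $L_t$ has a point within $t$ of $x$. Add $x$ to each list scanned without success. On success, let $\pi(x)$ be the point of $L_t$ nearest to $x$, and set $\sigma(x)=t/2$. If all scans fail, make $x$ the root, with $\sigma(x)=\infty$.
\item Take the points of $N-p$ by non-decreasing scale. Put each at the front of its parent's list, unless it is the root, and recompute its summary.
\end{enumerate}

\begin{theorem}\label{thm:delete}
This procedure yields the augmented tree of $S-p$ in $O((1+\rho)16^D\log\Delta)$ time.
\end{theorem}
\begin{proof}
\emph{Step 2 performs $\Attach(x)$.} Any point of $L_t$ within $t$ of $x$ covers $x$. Conversely, let $y$ be a nearest point covering $x$, and let $t\le T$ be $\dist(x,y)$ rounded up to a power of two. Then $\sigma(y)\ge t$, and $t\ge2s$ by Lemma~\ref{lem:attach}. Hence $\dist(p,y)\le2s+t\le2t$, so $y\in L_t$ and the scans stop exactly at $L_t$. The lists scanned without success are precisely those that $x$ enters with its new scale. So the lists $L_t$ stay correct, and the invariants hold by Lemma~\ref{lem:attach}.

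\emph{Step 3 restores the children lists and the summaries.} Every point $x$ put in a list satisfies~\eqref{eq:near}, either because it was near $p$ and kept its parent, or because $\pi(x)\in L_{2\sigma(x)}$. The points that remained in that list violate~\eqref{eq:near}, so they have smaller scales. Thus the lists end up sorted. For $x\notin N$, the set $H_x$ avoids $N$ by Lemma~\ref{lem:near}(b), so it and its summary are unchanged. When a point $x\in N-p$ is processed, its children and later siblings are already in place with correct summaries. Its own summary is therefore correct.

\emph{Time.} To build the lists $L_t$, take each $y\in N-p$ and let $t$ decrease from $\min\{\sigma(y),T\}$ while $\dist(p,y)\le2t$. Step 1 thus takes $O(16^D\log\Delta)$ time. A point that scans $L_t$ belongs to $L_{t/2}$ from then on. So each $L_t$ is scanned at most $4^D$ times, and Step 2 takes $O(16^D\log\Delta)$ time. Step 3 is a bucket sort over $O(\log\Delta)$ scales, followed by $O(1+\rho)$ work for each point of $N$. \qed
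\end{proof}

\section{Extracting solutions from the augmented tree}\label{sec:query}
Fix $1\le k<n$ and $\epsilon\in(0,2]$. Let $\tau$ be the $(k+1)$-st largest scale, counted with multiplicity. Let $t$ be the power of two in $(\epsilon\tau/8,\epsilon\tau/4]$, and put
\[
Q=\{x\in S:\sigma(x)\ge t\},\qquad \delta=\epsilon\tau/2 .
\]
The \emph{proxy} of a point is its first ancestor in $Q$, possibly itself. The \emph{cell} of $q\in Q$ is the set of points with proxy $q$. It equals $\{q\}\cup H_y$, where $y$ is the first child of $q$ outside $Q$, or $\{q\}$ if there is no such child. So the summary of $y$ gives the size of the cell, and a subset of at most $\rho+1$ points that contains $q$ and spans the cell.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[\textnormal{(a)}] $Q$ contains $k+1$ points that are pairwise more than $\tau$ apart, and $\tau/2<r_k^*\le4\tau$.
\item[\textnormal{(b)}] Every point is within $\delta\le\epsilon r_k^*$ of its proxy, so $Q$ is an $(\epsilon,k)$-coreset.
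\item[\textnormal{(c)}] $|Q|\le k(64/\epsilon)^D$. The set $Q$ and the children $y$ describing its cells can be found in $O(|Q|+\log\Delta)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
The $k+1$ points of largest scale lie in $Q$ and are more than $\tau$ apart by (I1). Two of them share an optimal center, so $\tau<2r_k^*$. At most $k$ points have scale at least $2\tau$, and their balls of radius $4\tau$ contain $S$ by Lemma~\ref{lem:basic}(b). This proves (a). Part (b) follows from Lemma~\ref{lem:basic}(b), since $2t\le\delta$.

The points of $Q$ are more than $t$ apart. By Fact~\ref{fact:pack}, each of the above balls contains at most $(8\tau/t)^D\le(64/\epsilon)^D$ of them. As $H$ is heap-ordered, we can visit its points by non-increasing scale, keeping the frontier in one bucket per scale. This finds $\tau$ and then $Q$ within the stated time, and the final frontier consists of the children $y$. \qed
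\end{proof}

\subsection{Solving $k$-center}
We use the threshold method of Hochbaum and Shmoys~\cite{HS}. Extract $Q$ with parameters $k$ and $2\epsilon$, so that $|Q|\le k(32/\epsilon)^D$ and $\delta=\epsilon\tau$. For $r=(1+j\epsilon)\tau$ with $j=0,1,\dots$, start from $C=\emptyset$ and scan $Q$, adding a point to $C$ whenever it is more than $r$ away from all points of $C$. Return the first $C$ with at most $k$ points.

\begin{theorem}
This procedure returns a $(2+4\epsilon)$-approximation for $k$-center, and can be run in $O((k/\epsilon)(512/\epsilon)^D\log\Delta)$ time.
\end{theorem}
\begin{proof}
Once $r\ge2r_k^*$, no two points of $C$ share an optimal center, so $|C|\le k$. By Lemma~\ref{lem:core}(a) we stop after $O(1/\epsilon)$ scans, with $r\le2r_k^*+\epsilon\tau$. Then $r_C(S)\le r+\delta\le(2+4\epsilon)r_k^*$.

During a scan, keep $C$ in a second tree, with no matroid, for the metric $\dist/r$. Its points are more than 1 apart, so its scales are at least 1 by Lemma~\ref{lem:basic}(a). Hence any point of $C$ within original distance $r$ of a point $q$ is near $q$ in this tree, by Lemma~\ref{lem:near}(a). Testing $q$, and inserting it if needed, therefore takes $O(16^D\log\Delta)$ time. There are $O(|Q|/\epsilon)$ such steps. \qed
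\end{proof}

\subsection{Solving $k$-center with $z$ outliers}
Extract $Q$ with parameters $k+z$ and $\epsilon$. As in~\cite{CPP19}, weight each point by the size of its cell. Run the algorithm of Fact~\ref{fact:ckmn} on $Q$ for $r=(1+\epsilon)^j\tau/2$ with $j=0,1,\dots$. Return the centers of the first run that marks weight at least $n-z$.

\begin{theorem}
This procedure returns a $(3+O(\epsilon))$-approximation for $k$-center with $z$ outliers in $O((k+z)^2(64/\epsilon)^{2D}\epsilon^{-1}\log\Delta)$ time.
\end{theorem}
\begin{proof}
Let $r^*=r^*_{k,z}\ge r^*_{k+z}$, so that $\tau/2<r^*$ and $\delta\le\epsilon r^*$. The balls of radius $r^*+2\delta$ around the proxies of the optimal centers contain the proxies of at least $n-z$ points. By Fact~\ref{fact:ckmn}, we stop with $r\le(1+\epsilon)(r^*+2\delta)$. The cells of the marked points hold at least $n-z$ points, all within $3r+\delta\le(3+O(\epsilon))r^*$ of the returned centers. Since $\tau\ge\dmin/2$ and $r^*\le\dmax$, there are $O(\epsilon^{-1}\log\Delta)$ runs, each taking $O(|Q|^2)$ time. \qed
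\end{proof}

\subsection{Solving matroid center}
Read $\rho$ from the summary of the root, and extract $Q$ with parameters $\rho$ and $\epsilon$. Following~\cite{Kale,PPP}, let $Q'\supseteq Q$ be the union of the spanning subsets of the cells. Run the algorithm of~\cite{CLLW} on $Q'$, with the matroid restricted to $Q'$.

\begin{theorem}
This procedure returns a $(3+7\epsilon)$-approximation for matroid center in $\mathrm{poly}(\rho,(64/\epsilon)^D)+O(\log\Delta)$ time.
\end{theorem}
\begin{proof}
Let $C$ be independent and $c\in C\setminus Q'$. The points of $Q'$ in the cell of $c$ span $c$, whereas $C-c$ does not. So one of these points, $b$, lies outside $\spn(C-c)$. Then $C-c+b$ is independent, and $\dist(b,c)\le2\delta$. Repeating this exchange moves an optimal solution into $Q'$, with each center moved at most once. The optimum on $Q'$ is therefore at most $r_M^*+2\delta$.

Since $\delta\le\epsilon r^*_\rho\le\epsilon r^*_M$, the returned set has radius at most $3(r_M^*+2\delta)+\delta\le(3+7\epsilon)r_M^*$ on $S$. The time bound follows from $|Q'|\le(\rho+1)|Q|$. \qed
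\end{proof}

\subsection{Solving diversity maximization}
We use the coresets of~\cite{CPPU}, and analyze them by counting the distances in the objective, as in~\cite{CPP20}. Extract $Q$ with parameters $k$ and $\epsilon$. For remote-edge and remote-cycle, let $Q'=Q$. For the other measures, let $Q'$ consist of $k$ points from each cell, including its proxy, or of the whole cell if it is smaller. A truncated preorder traversal of $H_y$ collects these points in $O(k)$ time per cell. Run the off-line $\alpha$-approximation algorithm $A$ on $Q'$.

\begin{theorem}
This procedure returns a $(1+2\epsilon)\alpha$-approximation in time $t_A(|Q'|)+O(|Q'|+\log\Delta)$. Moreover, $|Q'|\le k(64/\epsilon)^D$ for remote-edge and remote-cycle, and $|Q'|\le k^2(64/\epsilon)^D$ otherwise.
\end{theorem}
\begin{proof}
The size and time bounds follow from Lemma~\ref{lem:core}(c). Let $e$ be the number of edges of a graph in $\mathcal G$. By Lemma~\ref{lem:core}(a), $\divs^*(Q')\ge e\tau$.

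Replace each point of an optimal solution by a point of $Q'$ in the same cell. Every distance changes by at most $4\delta$, so~\eqref{eq:div} drops by at most $4e\delta=2\epsilon e\tau$. When up to $k$ points were kept per cell, the replacements can be chosen distinct. For remote-edge and remote-cycle, exchange repeated entries one at a time for unused points of $Q$, which exist since $|Q|>k$. No exchange lowers the value. For remote-edge, the value was 0. For remote-cycle, any tour of the new tuple gives a tour of the old one that is no longer: skip the new point and visit the repeated point twice in a row. In all cases,
\[
\divs^*(S)\le\divs^*(Q')+2\epsilon e\tau\le(1+2\epsilon)\divs^*(Q'),
\]
and $A$ loses a further factor of at most $\alpha$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}
The correctness of the updates comes down to the fact that attaching a point to its nearest covering point never lowers its scale. The doubling dimension enters only the bounds on time and coreset size, and only through Fact~\ref{fact:pack}. Bases are needed for matroid center alone. In particular, one structure of size $O(n)$ serves all six diversity measures for every $k$, whereas for four of them~\cite{PPP} maintains bases of a uniform matroid whose rank $k$ is fixed in advance.

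\appendix
\section*{Appendix}

\subsection*{The constant in the update bounds}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Lemma~2 of~\cite{PPP} asserts that the level-$\ell$ nodes within $2^{\ell+1}$ of a point $p$ have at most $12^D$ children in total. (In our notation, level $\ell$ holds the points of scale at least $2^\ell$.) Its proof applies Fact~\ref{fact:pack} with the ratio 6, which is not a power of two. Rounding up to 8 gives $16^D$, and the following example shows that the rounding is necessary.

Let $U$ be the vertex set of the complete $\lambda$-ary tree of depth 4, with edge lengths $20,10,5,5$ from the top down and the path metric. Let $p$ be its root.

We first show that $2^D\le4\lambda+1$. Given a ball of radius $R$ around $x$, take as centers $p$ and the children of the at most four internal vertices on the path from $p$ to $x$. Let $w$ lie in the ball, and let $u$ be the lowest common ancestor of $w$ and $x$. If $w=u$, then $w$ is a center. Otherwise, the path from $u$ down to $w$ has length at most $R$, and its first edge accounts for at least half of its length. So $w$ is within $R/2$ of a child of $u$.

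Now form $S$ by inserting the vertices of depth 2, and then the $\lambda^4$ leaves. Its aspect ratio is $80/10=8$. The vertices of depth 2 are at least 20 apart, so they all lie on level 4. Each leaf is at distance exactly 10 from one of them, and at least 10 from every other point of $S$. It therefore lies on level 3 but not on level 4. Every point of level 4 is at distance $30\le2^5$ from $p$. Hence all $\lambda^4$ leaves are among the children counted by the lemma, and the procedure of~\cite{PPP} examines them all when inserting $p$. As $\lambda$ grows, $\lambda^4=\Omega(16^D)$, whereas $12^D\le(4\lambda+1)^{3.59}=o(\lambda^4)$.

\end{document}
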